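# A DIRECT PROOF OF STRONG DUALITY IN INTERTEMPORAL LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Rockafellar's strong duality theorem for linear-quadratic control problems with continuous data. Under the primal finiteness condition there is no duality gap, the dual optimum is attained, and the dual level sets are weakly compact in $\mathcal L^1$; the dual finiteness condition has the symmetric consequences. Finiteness is shown to force quadratic growth, uniformly in time, so that the argument can be carried out in $\mathcal L^2$ by a variation along line segments. No minimax theorem, selection theorem, or conjugacy theorem for integral functionals is used. The saddle point conditions for optimality follow as consequences.

**Key words.** Linear-quadratic programming, optimal control, strong duality, quadratic growth, direct method

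**AMS subject classifications.** 49N15, 49N10, 90C20

## 1. Introduction

Control problems with positive definite quadratic costs are easy to dualize, because their controls lie in a Hilbert space on which the costs are coercive. Models with piecewise linear penalties appear to lack this advantage. Their quadratic forms may be singular or zero, while their control sets may be unbounded and vary with time. Rockafellar [1] introduced a symmetric pair of such problems, $(\mathcal P)$ and $(\mathcal Q)$, with continuous data and controls in $\mathcal L^1$. His main theorem [1, Thm. 6.3] says that if the penalty functions in one problem are finite everywhere, then the two optimal values agree, and the other problem has a solution and weakly compact level sets.

The proof in [1] draws on five general tools. Continuity of the penalties in time comes from the epiconvergence theorems of Wijsman [2] and McLinden and Bergstrom [3]. Bounded controls come from Michael's selection theorem [4]. The objectives are represented through a saddle function by the conjugacy theorem for integral functionals [5], which rests on measurable selection. A weak compactness criterion in $\mathcal L^1$, also from [5], is applied next, and Moreau's minimax theorem [6] then closes the gap.

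Brief proofs of minimax theorems are available, for instance that of Borwein and Zhuang [7], but they shorten only the last of these steps. Later work has extended the duality to convex costs (Rockafellar [8]) and has applied conjugate duality to stochastic control (Pennanen and Perkkiö [9]). Fenchel duality in $\mathcal L^2$ has been used for box-constrained problems with positive control weights; see Burachik, Caldwell, Kaya and Moursi [10]. We know of no earlier proof of the full theorem in [1] that does without the general theory of convex duality and integral functionals.

Our aim is to give a proof that needs none of the five tools. Its starting point is that the finiteness hypothesis implies
$$\tfrac12 v\cdot Q(t)v\ \ge\ \kappa|v|^2-\gamma\qquad\text{for all } v\in V(t),$$
where $Q(t)$ and $V(t)$ are the dual cost matrix and control set, and $\kappa>0$ and $\gamma$ do not depend on $t$. Thus $(\mathcal Q)$ is a coercive problem in $\mathcal L^2$, even when $Q(t)$ is singular, and existence and compactness follow at once. When the primal cost matrix $P$ is positive definite, a dual solution determines a primal control pointwise in time, and one variation shows that the two have the same value. The general case follows on replacing $P$ by $P+\varepsilon I$. Beyond elementary facts about integrals and linear differential equations, we use only that *a closed bounded convex subset of a Hilbert space is weakly compact*.

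Several ingredients are borrowed. Adding a small quadratic term and varying an optimizer along a segment is a classical way to obtain saddle points; see Ekeland and Temam [11, Chap. VI]. The variation we use is a conditional gradient step in the sense of Frank and Wolfe [12]. Related steps occur in the finite-dimensional algorithms of Rockafellar [13] and Zhu and Rockafellar [14]. The treatment of the endpoint as an atom is taken from [1], and our formula for the duality gap rearranges a computation in the proof of [1, Thm. 6.5]. Our contribution is the uniform growth estimate and the observation that, with it, these elementary devices yield the entire theorem.

Two finite-dimensional estimates are proved in §2. The control problems and the gap formula are set out in §3, and the proof of strong duality is completed in §4. In §5 we recover the saddle point representation and the minimaximum principle of [1], which are no longer needed for that proof.

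## 2. Two estimates in finite dimensions

Let $t$ range over a compact interval, possibly a single point. By a *continuous pair* $(V,Q)$ we mean a family of nonempty closed convex sets $V(t)\subset\mathbb R^\ell$ and symmetric positive semidefinite matrices $Q(t)$, both depending continuously on $t$. For the sets this means, as in [1], that whenever $t_j\to t$,

(i) every point of $V(t)$ is the limit of a sequence of points $v_j\in V(t_j)$, and

(ii) every cluster point of a sequence of points $v_j\in V(t_j)$ belongs to $V(t)$.

Define
$$\rho_{V,Q}(t,s)=\sup_{v\in V(t)}\{s\cdot v-\tfrac12v\cdot Q(t)v\},\tag{2.1}$$
$$\Delta_{V,Q}(t,v,s)=\rho_{V,Q}(t,s)-[s\cdot v-\tfrac12v\cdot Q(t)v]\qquad\text{for } v\in V(t).\tag{2.2}$$
The *defect* $\Delta_{V,Q}$ is nonnegative, convex in $v$, and convex in $s$. It vanishes exactly when $v$ attains the supremum in (2.1). Since suprema over $v$ and over $\varepsilon>0$ can be taken in either order,
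$$\rho_{V,Q+\varepsilon I}(t,s)\uparrow\rho_{V,Q}(t,s)\qquad\text{as }\varepsilon\downarrow0.\tag{2.3}$$

The first estimate is a quantitative counterpart, uniform in $t$, of the finiteness criterion in [1, Prop. 2.4]. It is proved by the usual construction of a direction of recession [15, §8].

**PROPOSITION 2.1.** *Let $(V,Q)$ be a continuous pair with $\rho_{V,Q}$ finite everywhere. Then there are constants $\kappa>0$ and $\gamma$ such that for every $t$*
$$\tfrac12v\cdot Q(t)v\ge\kappa|v|^2-\gamma\qquad\text{for all }v\in V(t),\tag{2.4}$$
$$\rho_{V,Q}(t,s)\le |s|^2/(4\kappa)+\gamma\qquad\text{for all }s\in\mathbb R^\ell.\tag{2.5}$$

*Proof.* If no constants satisfy (2.4), there are $t_j$ and $v_j\in V(t_j)$ with
$$0\le\tfrac12v_j\cdot Q(t_j)v_j<|v_j|^2/j-j\qquad(j=1,2,\dots).$$
Then $|v_j|>j$. Passing to a subsequence, we may suppose that $t_j\to t$ and $v_j/|v_j|\to d$, where $|d|=1$. Division by $|v_j|^2$ gives $d\cdot Q(t)d=0$ in the limit, so $Q(t)d=0$.

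Take $a\in V(t)$ and $a_j\in V(t_j)$ with $a_j\to a$. For any $\lambda>0$, the points $a_j+(\lambda/|v_j|)(v_j-a_j)$ eventually lie in $V(t_j)$, by convexity. Their limit $a+\lambda d$ therefore lies in $V(t)$. Hence
$$\rho_{V,Q}(t,d)\ge d\cdot a+\lambda-\tfrac12a\cdot Q(t)a\qquad\text{for all }\lambda>0,$$
contrary to finiteness. This proves (2.4), and (2.5) follows by inserting (2.4) in (2.1). □

The second estimate collects standard properties of proximal mappings (cf. Moreau [16]).

**PROPOSITION 2.2.** *Let $(V,Q)$ be a continuous pair with $Q(t)\ge\varepsilon I$ for all $t$, where $\varepsilon>0$. Then the supremum in (2.1) is attained at a unique point $m(t,s)=m_{V,Q}(t,s)$. The functions $m$ and $\rho_{V,Q}$ are continuous, and*
$$|m(t,s')-m(t,s)|\le|s'-s|/\varepsilon,\tag{2.6}$$
$$\Delta_{V,Q}(t,m(t,s),s')\le|s'-s|^2/(2\varepsilon).\tag{2.7}$$

*Proof.* A maximizer $m$ exists by coercivity. It satisfies $(s-Q(t)m)\cdot(v-m)\le0$ for all $v\in V(t)$, so that
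$$[s\cdot v-\tfrac12v\cdot Q(t)v]-[s\cdot m-\tfrac12m\cdot Q(t)m]\le-\tfrac\varepsilon2|v-m|^2.\tag{2.8}$$
This gives uniqueness. For $m'=m(t,s')$, adding (2.8) at $v=m'$ to the corresponding inequality for $s'$ at $v=m$ gives $\varepsilon|m'-m|^2\le(s'-s)\cdot(m'-m)$, hence (2.6). Adding $(s'-s)\cdot(v-m)$ to both sides of (2.8) and maximizing in $v$ gives (2.7).

By (2.6), continuity need only be checked in $t$. Let $t_j\to t$, put $m_j=m(t_j,s)$, and take $a_j\in V(t_j)$ with $a_j\to m(t,s)$. Then
$$s\cdot m_j-\tfrac12m_j\cdot Q(t_j)m_j\ \ge\ s\cdot a_j-\tfrac12a_j\cdot Q(t_j)a_j\ \longrightarrow\ \rho_{V,Q}(t,s).$$
Thus the sequence $m_j$ is bounded, and each of its cluster points lies in $V(t)$ and attains (2.1). By uniqueness, $m_j\to m(t,s)$. Continuity of $\rho_{V,Q}$ follows from that of $m$. □

For an arbitrary continuous pair, (2.3) now shows that $\rho_{V,Q}$ is lower semicontinuous in $(t,s)$, and in particular Borel measurable.

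## 3. The control problems and their duality gap

Let $T=[t_0,t_1]\cup\{e\}$, with Lebesgue measure on the interval and mass 1 at the extra point $e$. A function on $T$ consists of a function of time and an endpoint value, written with subscript $e$, whose dimension may be different. Unmarked integrals and the spaces $\mathcal L^1,\mathcal L^2,\mathcal L^\infty$ refer to $T$. Thus $u\in\mathcal L^1$ stands for the pair $(u,u_e)\in\mathcal L^1([t_0,t_1],\mathbb R^k)\times\mathbb R^{k_e}$ of [1]. We usually suppress the argument $t$.

The data are continuous matrix functions $A,B,C,D$, continuous vector functions $b,c,p,q$, and continuous pairs $(U,P)$ and $(V,Q)$ on $[t_0,t_1]$. All but $A$ also have endpoint values of the same kind. The results of §2 hold on $T$, since they apply to the interval and to $\{e\}$ separately. These are the assumptions of [1, §4], except that the sets need not be polyhedral.

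The control spaces are
$$\mathcal U=\{u\in\mathcal L^1\mid u(t)\in U(t)\text{ a.e. on }T\},\qquad\mathcal V=\{v\in\mathcal L^1\mid v(t)\in V(t)\text{ a.e. on }T\}.$$
Controls $u$ and $v$ determine absolutely continuous states $x$ and $y$ by
$$\begin{aligned}\dot x&=Ax+Bu+b,& x(t_0)&=B_eu_e+b_e,\\ -\dot y&=A^*y+C^*v+c,& y(t_1)&=C_e^*v_e+c_e,\end{aligned}\tag{3.1}$$
where $*$ denotes transposition. Extend the states to $T$ by $x_e=x(t_1)$ and $y_e=y(t_0)$, and put
$$s_u=q-Cx-Du,\qquad r_v=B^*y+D^*v-p.$$
By variation of constants, $u\mapsto x$ and $v\mapsto y$ are continuous affine maps from $\mathcal L^1$ to $\mathcal L^\infty$. Hence $u\mapsto s_u$ and $v\mapsto r_v$ are continuous affine maps from $\mathcal L^1$ to $\mathcal L^1$ that carry $\mathcal L^2$ into $\mathcal L^2$. The problems of [1] now read
$$(\mathcal P)\qquad\text{minimize}\quad\mathcal F(u)=\int[p\cdot u+\tfrac12u\cdot Pu-c\cdot x+\rho_{V,Q}(s_u)]\quad\text{over }\mathcal U,$$
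$$(\mathcal Q)\qquad\text{maximize}\quad\mathcal G(v)=\int[q\cdot v-\tfrac12v\cdot Qv-b\cdot y-\rho_{U,P}(r_v)]\quad\text{over }\mathcal V.$$
The *primal finiteness condition* is that $\rho_{V,Q}(t,s)<\infty$ for all $t\in T$ and all $s$. The *dual finiteness condition* is the same requirement on $\rho_{U,P}$.

Proposition 2.2 supplies all the measurable selections we need. By continuity and (2.6), for $\eta>0$ and $i=1,2$,
$$s\in\mathcal L^i\quad\Longrightarrow\quad m_{V,Q+\eta I}(s)\in\mathcal V\cap\mathcal L^i,\tag{3.2}$$
and likewise for $(U,P)$. Also, $u^0=m_{U,I}(0)$ and $v^0=m_{V,I}(0)$ are bounded elements of $\mathcal U$ and $\mathcal V$. The control spaces are therefore nonempty. They are convex and closed in $\mathcal L^1$, because the sets $U(t)$ and $V(t)$ are convex and closed.

**PROPOSITION 3.1.** *The integrands of $\mathcal F(u)$ and $-\mathcal G(v)$ are measurable and have integrable minorants. The functionals $\mathcal F$ and $-\mathcal G$ are convex and lower semicontinuous on $\mathcal L^1$, and for some constant $M$*
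$$\mathcal F(u)\ge\tfrac12\int u\cdot Pu-M(1+\|u\|_1),\qquad-\mathcal G(v)\ge\tfrac12\int v\cdot Qv-M(1+\|v\|_1).\tag{3.3}$$

*Proof.* The integrand of $\mathcal F(u)$ equals
$$[p\cdot u-c\cdot x+s_u\cdot v^0-\tfrac12v^0\cdot Qv^0]+\tfrac12u\cdot Pu+\Delta_{V,Q}(v^0,s_u).$$
The bracket is integrable, and its integral is a continuous affine functional of $u$. The other two terms are measurable, nonnegative and convex in $u$. Their integrals are lower semicontinuous by Fatou's lemma, since $u_j\to u$ in $\mathcal L^1$ implies $(u_j,s_{u_j})\to(u,s_u)$ a.e. along a subsequence. The same argument, with $u^0$, applies to $-\mathcal G$. □

**PROPOSITION 3.2.** *For all $u\in\mathcal U$ and $v\in\mathcal V$,*
$$\mathcal F(u)-\mathcal G(v)=\int\Delta_{U,P}(u,r_v)+\int\Delta_{V,Q}(v,s_u).\tag{3.4}$$
*In particular, $\inf(\mathcal P)\ge\sup(\mathcal Q)$.*

*Proof.* By (3.1), the derivative of $x\cdot y$ is $y\cdot(Bu+b)-x\cdot(C^*v+c)$. Integrating over $[t_0,t_1]$ and using the boundary conditions, we obtain
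$$\int y\cdot(Bu+b)=\int x\cdot(C^*v+c),\tag{3.5}$$
with both integrands in $\mathcal L^1$. At each point of $T$, the integrand of $\mathcal F(u)$ minus that of $\mathcal G(v)$ equals
$$\Delta_{U,P}(u,r_v)+\Delta_{V,Q}(v,s_u)+y\cdot(Bu+b)-x\cdot(C^*v+c).$$
Here the terms $v\cdot Du$ in the two defects cancel pointwise, so their integrability is not required. Integration, which is legitimate because of the minorants in Proposition 3.1, gives (3.4). □

## 4. Strong duality

The following theorem is [1, Thm. 6.3], with the additional conclusion of compactness in $\mathcal L^2$. As there, "max" and "min" indicate attainment, and in (a) and (b) the common value may be infinite.

**THEOREM 4.1 (Strong Duality).** *Let the data be as in §3.*

(a) *Under the primal finiteness condition,*
$$\inf(\mathcal P)=\max(\mathcal Q)<\infty,$$
*and for every $\alpha\in\mathbb R$ the set $\{v\in\mathcal V\mid\mathcal G(v)\ge\alpha\}$ is a weakly compact subset of $\mathcal L^2$ and of $\mathcal L^1$.*

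(b) *Under the dual finiteness condition,*
$$\min(\mathcal P)=\sup(\mathcal Q)>-\infty,$$
*and for every $\alpha\in\mathbb R$ the set $\{u\in\mathcal U\mid\mathcal F(u)\le\alpha\}$ is a weakly compact subset of $\mathcal L^2$ and of $\mathcal L^1$.*

(c) *Under both conditions, both problems have solutions, and $\min(\mathcal P)=\max(\mathcal Q)$ is finite.*

*Proof.* We prove (a) in three steps.

*Step 1: compactness and attainment.* From (2.5) we have $\inf(\mathcal P)\le\mathcal F(u^0)<\infty$. From (2.4) and (3.3) there is a constant $M'$ with
$$\kappa\int|v|^2\le-\mathcal G(v)+M'(1+\|v\|_1)\qquad\text{for all }v\in\mathcal V.$$
Each level set in (a) therefore lies in $\mathcal L^2$, and it is bounded there because $\|v\|_1\le\text{const.}\,\|v\|_2$. By Proposition 3.1 it is convex and closed in $\mathcal L^1$, hence closed in $\mathcal L^2$. It is thus weakly compact in $\mathcal L^2$. Since the inclusion of $\mathcal L^2$ in $\mathcal L^1$ is continuous and linear, it is weakly compact in $\mathcal L^1$ too.

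If $\sup(\mathcal Q)>-\infty$, the level sets with $\alpha<\sup(\mathcal Q)$ are nonempty and nested, so they have a common point, which solves $(\mathcal Q)$. Otherwise every element of $\mathcal V$ attains the supremum.

*Step 2: there is no gap if $P\ge\varepsilon I$ on $T$ for some $\varepsilon>0$.* In this case $\rho_{U,P}$ is continuous, so $\mathcal G(v^0)$ is finite. Step 1 then gives a solution $\bar v$ to $(\mathcal Q)$ that lies in $\mathcal L^2$. Put
$$\bar u=m_{U,P}(r_{\bar v})\in\mathcal U\cap\mathcal L^2,\qquad\bar s=s_{\bar u}\in\mathcal L^2,\qquad\Gamma(v)=\int\Delta_{V,Q}(v,\bar s).$$
On $\mathcal V\cap\mathcal L^2$ the functional $\Gamma$ is nonnegative, convex and, by (2.5), finite. By (3.4) and (2.7),
$$\mathcal F(\bar u)-\mathcal G(v)\le\Gamma(v)+\frac1{2\varepsilon}\|r_v-r_{\bar v}\|_2^2\qquad\text{for }v\in\mathcal V\cap\mathcal L^2,\tag{4.1}$$
with equality at $v=\bar v$. It remains to show that $\Gamma(\bar v)=0$.

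The left side of (4.1) is smallest at $\bar v$. Taking $v=(1-\theta)\bar v+\theta w$, where $w\in\mathcal V\cap\mathcal L^2$ and $0<\theta<1$, we get
$$\Gamma(\bar v)\le(1-\theta)\Gamma(\bar v)+\theta\,\Gamma(w)+\frac{\theta^2}{2\varepsilon}\|r_w-r_{\bar v}\|_2^2.$$
Subtract $(1-\theta)\Gamma(\bar v)$, divide by $\theta$ and let $\theta\downarrow0$. The result is $\Gamma(\bar v)\le\Gamma(w)$.

By (3.2) we may choose $w=m_{V,Q+\eta I}(\bar s)$ with $\eta>0$. Then $\bar s\cdot w-\frac12w\cdot Qw\ge\rho_{V,Q+\eta I}(\bar s)$, so
$$\Gamma(\bar v)\le\int[\rho_{V,Q}(\bar s)-\rho_{V,Q+\eta I}(\bar s)].$$
This integrand is integrable, and by (2.3) it decreases to 0 as $\eta\downarrow0$. Hence $\Gamma(\bar v)=0$, that is, $\mathcal F(\bar u)=\mathcal G(\bar v)$.

*Step 3: there is no gap in general.* Let $\alpha=\inf(\mathcal P)$. By Proposition 3.2 it suffices to find $\bar v\in\mathcal V$ with $\mathcal G(\bar v)\ge\alpha$, and we may assume that $\alpha$ is finite.

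Let $\mathcal F_\varepsilon$ and $\mathcal G_\varepsilon$ be the objectives obtained on replacing $P$ by $P+\varepsilon I$ throughout $T$. This leaves the primal finiteness condition unchanged. Since $\mathcal F_\varepsilon\ge\mathcal F\ge\alpha$ on $\mathcal U$, the sets
$$S_\varepsilon=\{v\in\mathcal V\mid\mathcal G_\varepsilon(v)\ge\alpha\}$$
are nonempty by Step 2. They are weakly compact by Step 1. By (2.3) and monotone convergence, $\mathcal G_\varepsilon(v)\downarrow\mathcal G(v)$ for each $v$ as $\varepsilon\downarrow0$. The sets $S_\varepsilon$ are therefore nested and have a common point $\bar v$, which satisfies $\mathcal G(\bar v)\ge\alpha$. This proves (a).

Exchanging $(\mathcal F,u,s_u,U,P)$ with $(-\mathcal G,v,r_v,V,Q)$ leaves (3.3) and (3.4) unchanged and turns the three steps into a proof of (b). Part (c) combines (a) and (b). □

## 5. Consequences for optimal controls

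The optimality conditions in [1, Thms. 6.1, 6.2, 6.5 and Cor. 6.4] follow from the same formulas. Let
$$J(t,u,v)=p(t)\cdot u+q(t)\cdot v+\tfrac12u\cdot P(t)u-\tfrac12v\cdot Q(t)v-v\cdot D(t)u.$$
The saddle function of [1] is
$$\mathcal J(u,v)=\int J(t,u(t),v(t))-[u,v]\qquad\text{on }\mathcal U\times\mathcal V,$$
where $[u,v]$ is the common value in (3.5). An integral is here taken to be $\infty$ when the positive part of its integrand is not integrable. This convention preserves inequalities between integrands.

**PROPOSITION 5.1.** *One has $\mathcal F(u)=\sup_{v\in\mathcal V}\mathcal J(u,v)$ for $u\in\mathcal U$, and $\mathcal G(v)=\inf_{u\in\mathcal U}\mathcal J(u,v)$ for $v\in\mathcal V$.*

*Proof.* Using the right side of (3.5), we can write
$$\mathcal J(u,v)=\int[p\cdot u+\tfrac12u\cdot Pu-c\cdot x+(s_u\cdot v-\tfrac12v\cdot Qv)].$$
The term in parentheses never exceeds $\rho_{V,Q}(s_u)$. For $v=m_{V,Q+\eta I}(s_u)\in\mathcal V$ it is at least $\rho_{V,Q+\eta I}(s_u)$. The first formula now follows from (2.3) and monotone convergence. The second is obtained in the same way from the left side of (3.5), with $u=m_{U,P+\eta I}(r_v)$. □

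**THEOREM 5.2 (Minimaximum Principle).** *For $\bar u\in\mathcal U$ and $\bar v\in\mathcal V$, with states $\bar x$ and $\bar y$, the following are equivalent:*

(a) *$(\bar u,\bar v)$ is a saddle point of $\mathcal J$ on $\mathcal U\times\mathcal V$;*

(b) *$\mathcal F(\bar u)=\mathcal G(\bar v)$;*

(c) *for $t=e$ and for almost every $t\in[t_0,t_1]$, the pair $(\bar u(t),\bar v(t))$ is a saddle point on $U(t)\times V(t)$ of*
$$\bar J_t(u,v)=J(t,u,v)-u\cdot B^*(t)\bar y(t)-v\cdot C(t)\bar x(t).$$

*These conditions imply that $\bar u$ solves $(\mathcal P)$ and $\bar v$ solves $(\mathcal Q)$. The converse holds under either finiteness condition.*

*Proof.* Proposition 5.1 gives the equivalence of (a) and (b). By (3.4), condition (b) says that both defects vanish a.e. on $T$. In other words, $\bar u(t)$ maximizes $r_{\bar v}\cdot u-\frac12u\cdot Pu$ over $U(t)$, and $\bar v(t)$ maximizes $s_{\bar u}\cdot v-\frac12v\cdot Qv$ over $V(t)$. Up to additive constants these two functions are $-\bar J_t(\cdot,\bar v(t))$ and $\bar J_t(\bar u(t),\cdot)$, so this is (c). The last two assertions follow from Proposition 3.2 and Theorem 4.1. □

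The growth estimate also bears on the question of bounded solutions raised at the end of [1]. We claim no priority for the next corollary or for the removal of polyhedrality. To our recollection both matters are treated in [8], which we did not have at hand.

**COROLLARY 5.3.** *If both finiteness conditions hold, every solution to $(\mathcal P)$ or $(\mathcal Q)$ belongs to $\mathcal L^\infty$.*

*Proof.* By Theorem 4.1(c), a solution to either problem is part of a pair $(\bar u,\bar v)$ satisfying Theorem 5.2(c). Then $\bar J_t(\bar u(t),v^0(t))\le\bar J_t(u^0(t),\bar v(t))$ a.e. Since $u^0,v^0,\bar x,\bar y$ and the coefficients are bounded, this yields
$$\tfrac12\bar u\cdot P\bar u+\tfrac12\bar v\cdot Q\bar v\le\text{const.}\,(1+|\bar u|+|\bar v|)\qquad\text{a.e.}$$
Applying (2.4) to both terms on the left bounds $|\bar u|+|\bar v|$. □

*Example 5.4.* (*Sharpness under one finiteness condition.*) On $[0,1]$ let $h(t)=t^{-1/2}/(1-\log t)$, so that $\int_0^1h^2\,dt=1$. Take
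$$U(t)=V(t)=\mathbb R,\qquad Q(t)=1,\qquad D(t)=t,\qquad p(t)=t\,h(t),\quad p(0)=0,$$
with $U_e=V_e=\{0\}$ and all other data zero. The data are continuous, and the primal finiteness condition holds.

Here $\mathcal G(v)>-\infty$ forces $tv(t)=p(t)$ a.e., so $h$ is the only dual solution, and the optimal value is $-\frac12$. Since $h\notin\mathcal L^\sigma$ for any $\sigma>2$, the exponent 2 in Theorem 4.1(a) cannot be raised. Furthermore,
$$\mathcal F(u)=\tfrac12\int_0^1(tu(t)+h(t))^2\,dt-\tfrac12,$$
and $h(t)/t$ is not integrable, so $(\mathcal P)$ has no solution. Thus one finiteness condition alone suffices for neither Theorem 4.1(c) nor Corollary 5.3.

## REFERENCES

[1] R.T. ROCKAFELLAR, *Linear-quadratic programming and optimal control*, SIAM J. Control Optim., 25 (1987), pp. 781–814.

[2] R.A. WIJSMAN, *Convergence of sequences of convex sets, cones and functions*, II, Trans. Amer. Math. Soc., 123 (1966), pp. 32–45.

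[3] L. MCLINDEN AND R.C. BERGSTROM, *Preservation of convergence of convex sets and functions in finite dimensions*, Trans. Amer. Math. Soc., 268 (1981), pp. 127–142.

[4] E. MICHAEL, *Continuous selections*, I, Ann. of Math., 63 (1956), pp. 361–382.

[5] R.T. ROCKAFELLAR, *Integrals which are convex functionals*, Pacific J. Math., 24 (1968), pp. 525–539.

[6] J.-J. MOREAU, *Théorèmes "inf-sup,"* C.R. Acad. Sci. Paris, 258 (1964), pp. 2720–2722.

[7] J.M. BORWEIN AND D. ZHUANG, *On Fan's minimax theorem*, Math. Programming, 34 (1986), pp. 232–234.

[8] R.T. ROCKAFELLAR, *Hamiltonian trajectories and duality in the optimal control of linear systems with convex costs*, SIAM J. Control Optim., 27 (1989), pp. 1007–1025.

[9] T. PENNANEN AND A.-P. PERKKIÖ, *Convex integral functionals of regular processes*, arXiv:1508.04609, 2015.

[10] R.S. BURACHIK, B.I. CALDWELL, C.Y. KAYA AND W.M. MOURSI, *Optimal control duality and the Douglas–Rachford algorithm*, arXiv:2303.06527, 2023.

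[11] I. EKELAND AND R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[12] M. FRANK AND P. WOLFE, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[13] R.T. ROCKAFELLAR, *Computational schemes for large-scale problems in extended linear-quadratic programming*, Math. Programming, 48 (1990), pp. 447–474.

[14] C. ZHU AND R.T. ROCKAFELLAR, *Primal-dual projected gradient algorithms for extended linear-quadratic programming*, SIAM J. Optim., 3 (1993), pp. 751–783.

[15] R.T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.

[16] J.-J. MOREAU, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.
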